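# Maximum Inner Product Search by Sampling with a Shared Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Yu and Hsieh (2019) state that $O(d\lambda^{-1}\log n)$ samples find the maximum inner product of a query with $n$ vectors in $\mathbb R^d$, where $\lambda$ is the normalized gap. We show that their sampling error can be corrected by a sketch of the database that is fixed in advance. The main requirement becomes a product: $B$ samples and a sketch of width $r$ suffice once $Br\gtrsim\lambda^{-2}$. Because all queries share the sketch, each query in a batch of $m$ needs only $\tilde O((1+\sqrt{d/m})/\lambda+d/m)$ reads of an index of size $O(nd)$. For large batches or small gaps, the running time is within a factor $d^{\eta}$ of this bound plus $d$, for any $\eta>0$. We prove that the rate $\sqrt{d/m}/\lambda$ is optimal among indexes of any size whose access pattern ignores the signs of the queries. For sparse all-pairs search, the method lowers the running time exponent from $4/3$ to $5/4$.

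## 1 Introduction

In Maximum Inner Product Search (MIPS), a database $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d$ is pre-processed so that a query $\mathbf w\in\mathbb R^d$ can be answered with

$$\operatorname*{argmax}_{j=1,\dots,n}\ \mathbf w^T\mathbf h_j .$$

Queries often come in groups. A recommender system, for example, refreshes the suggestions for many users against one catalogue.

Scanning the database costs $O(nd)$ per query. The Sampling-MIPS algorithm of Ding et al. (2019) instead draws terms $w_th_{jt}$ in proportion to their magnitudes and keeps a signed counter for each row. Their main theorem gives a condition under which the largest counter identifies the answer, and simplifies it to $O(d\lambda^{-1}\log n)$ samples. It leaves room for improvement in three ways: 1) the bound is linear in $d$, 2) it is paid again for every query, and 3) the simplification needs a variance assumption, without which the counters can require $\Omega(\lambda^{-2})$ samples (Section 2.2).

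We propose Residual-MIPS, which keeps this sampler and measures its error with a stored sketch. For arbitrary signed inputs, $m$ queries with normalized gaps $\lambda_1,\dots,\lambda_m$ are answered with

$$O\Bigg(\sqrt{dL\sum_i\lambda_i^{-2}}\;+\;L\sum_i\lambda_i^{-1}\;+\;L^2d\Bigg)\qquad(1)$$

index reads in total, where $L$ is a logarithmic factor. The count includes both the samples and the sketch. For one query, the leading factor $d\log n$ is replaced by its square root. For several queries, the leading costs add in quadrature, and for $m\ge d$ the amortized number of reads no longer depends on the dimension. We also give running time bounds, and a lower bound that matches (1) up to the word length over a wide range of parameters.

**Notations:** The database is the $n\times d$ matrix $H$ with rows $\mathbf h_j$. For a query $\mathbf w$, let

$$\mathbf c=H\mathbf w,\qquad a_j=\sum_t|w_th_{jt}|,\qquad S=\sum_ja_j .$$

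We assume $S>0$, since otherwise $\mathbf c=0$. With $c_*=\max_jc_j$, the *normalized gap* is $\lambda=\min_{j:c_j<c_*}(c_*-c_j)/S$, defined when the $c_j$ are not all equal. The failure probability per query is $\delta\in(0,1)$, and $L=\lceil\log(3n/\delta)\rceil$. Logarithms are natural, and $\tilde O$ hides powers of $L$. A word holds one number, and arithmetic operations and random draws have unit cost.

## 2 Related Work

### 2.1 Other MIPS algorithms

Hashing methods (Shrivastava and Li, 2014) depend on the gap relative to Euclidean norms. So do the batch algorithms of Valiant (2015) and Alman et al. (2016), which use fast matrix multiplication. Bandit methods (Liu et al., 2019; Tiwari et al., 2024) need no index but visit every row. Greedy-MIPS (Yu et al., 2017) screens rows by their largest single term. These results are incomparable with bounds in terms of $\lambda$, which depend on $n$ only through a logarithm.

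### 2.2 Sampling-based approaches

Wedge sampling is due to Cohen and Lewis (1999), and Ballard et al. (2015) developed the related diamond sampling. Ding et al. (2019) analyzed signed wedge sampling, and Bruch (2024, Chapter 8) presents their bound. Lorenzen and Pham (2020) gave a further analysis for non-negative inputs.

The explicit condition in Theorem 1 of Ding et al. involves the one-sample variances $\sigma_j^2$ of counter differences. Its simplification uses $\sigma_j^2=O(d\lambda)$, which can fail. For $d=1$, $w=1$ and the two rows $(1\pm\lambda)/2$, the counters record tosses of a coin with bias $\lambda$, so $\Omega(\lambda^{-2})$ samples are needed. Our bounds make no assumption on the variances.

For a single query there is an elementary repair. At most $1/(\sqrt d\lambda)$ rows have $a_j\ge\sqrt d\lambda S$. One can find these rows by sampling, evaluate them exactly, and use counters for the rest, at total cost $\tilde O(d+\sqrt d/\lambda)$. The rows evaluated depend on the query, so this does not give one matrix product for a whole batch. Our aim is to go below $\sqrt d/\lambda$.

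### 2.3 Sketches for matrix products

CountSketch (Charikar et al., 2002) estimates each coordinate of a vector $\mathbf e$ to within $O(\|\mathbf e\|_2/\sqrt r)$ using $r$ buckets. Iwen and Spencer (2009) and Pagh (2013) applied sparse recovery to matrix products. Used directly on $H\mathbf w$, such a sketch needs about $1/\lambda$ rows, or $d/\lambda$ words. Bringmann et al. (2026) reduce the recovery of the large entries of a product to sparse matrix multiplication. We compare with their result in Section 7.2.

Sketching a residual is standard in iterative sparse recovery (Gilbert et al., 2012), and passing from $\ell_1$ to $\ell_\infty$ through $\ell_2$ is known in Monte Carlo approximation (Heinrich, 1992). Our contribution is to make the first step with wedge samples and the second with a shared sketch, and to determine the resulting trade-off.

## 3 Proposed Algorithm

The algorithm has a pre-processing phase and a query phase. We describe one query first and then a batch.

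### 3.1 Correcting the counters of one query

We use the sampler of Ding et al. (2019). Let $s_t=\sum_j|h_{jt}|$. Draw $t$ with probability $|w_t|s_t/S$, and then draw $j$ with probability $|h_{jt}|/s_t$. With alias tables (Walker, 1977), each sample takes $O(1)$ time and $O(1)$ reads.

Draw a $\mathrm{Poisson}(B)$ number of samples, and add $(S/B)\operatorname{sgn}(w_th_{jt})$ to $y_j$ for each sampled pair $(j,t)$. The vector $\mathbf y$ is sparse, and its Euclidean distance from $\mathbf c$ is about $S/\sqrt B$ at most. Individual coordinates may still be too inaccurate.

To correct them, assign each row a random bucket $b(j)\in\{0,\dots,r-1\}$ and a random sign $\xi_j$. Let $G$ be the $r\times d$ matrix whose row $u$ is $\sum_{j:b(j)=u}\xi_j\mathbf h_j$. Then $G\mathbf w$ is the CountSketch of $\mathbf c$. Subtracting the sketch of $\mathbf y$ gives the sketch of the error, which suggests the estimate

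$$z_j=y_j+\xi_j\Big((G\mathbf w)_{b(j)}-\sum_{l:\,b(l)=b(j)}\xi_ly_l\Big).\qquad(2)$$

We take the median over $R=4L+1$ independent sketches, all applied to the same samples.

**Algorithm 1** Pre-processing

1. Store $H$, the sums $s_t$, and an alias table for each nonzero column.
2. Let $r_{\max}$ be the largest power of two that is at most $n/R$. If there is none, stop.
3. Repeat $R$ times independently:
   - Choose pairwise independent uniform values $\theta(j)\in\{0,\dots,r_{\max}-1\}$ and, independently, pairwise independent uniform signs $\xi_j$.
   - For every power of two $r\le r_{\max}$, store the matrix $G$ given by $b(j)=\theta(j)\bmod r$.

Each hash function takes $O(1)$ words. The sketch of width $r$ is obtained by adding pairs of rows of the sketch of width $2r$. The index therefore occupies $O(nd)$ words and is built in $O(Lnd)$ time.

**Algorithm 2** Residual-MIPS with parameters $(\varepsilon,r,B)$

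1. If $r>n/R$, return $\hat{\mathbf c}=H\mathbf w$ and its argmax. Otherwise compute $G\mathbf w$ for the $R$ sketches of width $r$.
2. Build the alias table for $t$. $\cdots O(d)$
3. Draw $B'=\lceil8L/\varepsilon\rceil$ samples. Let $\mathcal C$ be the set of rows hit at least $\varepsilon B'/2$ times. $\cdots O(L/\varepsilon)$
4. Form $\mathbf y$ from a $\mathrm{Poisson}(B)$ number of fresh samples. $\cdots O(1+B)$
5. For $j\in\mathcal C$, let $\hat c_j$ be the median of the $R$ estimates (2). $\cdots O(L(B+r+1/\varepsilon))$
6. Regard $\hat c_j$ as zero for $j\notin\mathcal C$. Return $\hat{\mathbf c}$ and its argmax. $\cdots O(1/\varepsilon)$

The listed times are expectations, and they use $|\mathcal C|\le2/\varepsilon$. Counters are kept in a workspace in which only the touched entries are reset. Step 6 needs to consider at most one index outside $\mathcal C$. In both cases of Step 1, the query is multiplied by a stored matrix with at most $Rr$ rows.

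### 3.2 Sharing the sketch among queries

The matrix in Step 1 depends on the query only through the chosen width. For a batch $\mathbf w_1,\dots,\mathbf w_m$ with accuracies $\varepsilon_1,\dots,\varepsilon_m\in(0,1]$, define

$$k_i=\frac1{\varepsilon_i},\qquad K_1=\sum_ik_i,\qquad K_2=\Big(\sum_ik_i^2\Big)^{1/2},\qquad\rho=\frac{K_2}{\sqrt{dL}} .$$

A parameter $\tau\ge1$ moves work from the sketch to the sampler.

**Algorithm 3** Residual-MIPS for a batch

1. Let $r_i$ be the least power of two that is at least $\max\{16L,\ \min(\rho,k_i)/\tau\}$, and let $B_i=32k_i^2/r_i$.
2. For each width in use, perform Step 1 of Algorithm 2 for all queries of that width by matrix multiplication.
3. Complete Algorithm 2 for each query, with parameters $(\varepsilon_i,r_i,B_i)$.

## 4 Mathematical Analysis of Residual-MIPS

Probabilities are over the hash functions and the samples, for queries chosen independently of the hash functions. All proofs are in Section 7. The first two lemmas describe the two sources of error.

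**Lemma 1.** *The coordinates of $\mathbf y$ are independent, with $E[y_j]=c_j$ and $\operatorname{Var}(y_j)=Sa_j/B$.*

**Lemma 2.** *Fix $\mathbf y$, an index $j$ and $\Delta>0$. Over the choice of one sketch of width $r$,*

$$P(|z_j-c_j|>\Delta)\le\frac1r\sum_{l=1}^n\min\Big\{1,\frac{(c_l-y_l)^2}{\Delta^2}\Big\}.$$

**Theorem 1.** *Let $\varepsilon\in(0,1]$, let $r\ge16L$ be a power of two, and suppose that*

$$Br\ge32/\varepsilon^2 .$$

*Then Algorithm 2 satisfies $\|\hat{\mathbf c}-\mathbf c\|_\infty\le\varepsilon S$ with probability at least $1-\delta$. In particular, if $\varepsilon\le\lambda/3$, then*

$$P\big(\hat c_{j^*}>\hat c_j\ \text{ whenever }c_{j^*}=c_*>c_j\big)\ge1-\delta .$$

The gap need not be known in order to run the algorithm. For any $\varepsilon$, the returned row is within $2\varepsilon S$ of optimal on the event in Theorem 1.

For running times, let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ real matrix by an $N^b\times N^c$ real matrix. This function is symmetric, homogeneous and convex (Lotti and Romani, 1983). We use the bound

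$$\omega(1,\kappa,1)\le1+\kappa+\frac1{4\kappa}\qquad(\kappa\ge1/2),\qquad(3)$$

due to Uznański (2026) and Amanov et al. (2026), which extends $\omega(1,1,1)\le9/4$ (OpenAI, 2026). It is not used in any statement about samples or reads.

**Theorem 2.** *Algorithm 3 gives each query $i$ the guarantee of Theorem 1 with $\varepsilon=\varepsilon_i$.*

*(a) For $\tau=1$, the expected number of index words read for the whole batch is*

$$O\big(\sqrt{dL}\,K_2+LK_1+L^2d\big).$$

*(b) Let $q=\min(m,d)$, and fix $\kappa\ge1$ and $\gamma>1/(8\kappa)$. For $\tau=q^\gamma$, the expected total time is*

$$\tilde O\Big(q^{\gamma}\big(\sqrt d\,K_2+K_1\big)+q^{2\gamma}d\,\big(m+q^{2\kappa-1}\big)\Big).$$

Taking $\varepsilon_i=\lambda_i/3$ in part (a) gives (1).

**Corollary 1.** *Suppose all $m$ queries have normalized gap at least $\lambda$, and fix $\eta\in(0,1/2]$. Each query can be answered correctly with probability at least $1-\delta$ in amortized expected time*

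*(a) $\tilde O\big(m^\eta(\sqrt d\,m^{-3/8}/\lambda+dm^{1/4})\big)$ if $m\le d$;*

*(b) $\tilde O\big(m^\eta(\sqrt{d/m}/\lambda+dm)\big)$ if $m\le\sqrt d$;*

*(c) $\tilde O\big(q^\eta((1+\sqrt{d/m})/\lambda+d)\big)$ if $\max(m,1/\lambda)\ge d^{1/\eta}$.*

We next show that the square root cannot be improved in a model that contains these algorithms.

**Definition 1.** *A screening scheme encodes $H$ as a bit string of any length. Given a batch, it reads some of these bits and outputs a list of at most $C$ rows for each query. It has no other access to $H$. Both phases may use shared randomness and unlimited computation.*

*The scheme is **sign-oblivious** if each position read is determined by the magnitudes $|w_{it}|$, the randomness and the bits already read. It is **correct for $(\lambda_1,\dots,\lambda_m)$** if, for every database and batch, and every $i$ whose query has normalized gap at least $\lambda_i$, the $i$-th list contains a maximizer with probability at least $9/10$.*

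Note: The signs may be used freely in computing the lists, and re-ranking the lists is not charged. The screening phase of Sampling-MIPS, linear sketches and Algorithm 3 are all sign-oblivious. Hash lookups and bandit methods are not.

**Theorem 3.** *Let $N$ be an integer with*

$$9\le N\le n,\qquad m\le\frac d{200\log N},\qquad N^2d\le\log N\sum_i\lambda_i^{-2}.$$

*Every sign-oblivious scheme that is correct for $(\lambda_1,\dots,\lambda_m)$ with list size $C\le N/4$ reads, in the worst case, at least*

$$\frac{Nd}{600}\cdot\frac{\log(N/C)}{\log N}$$

*bits. This holds even when all entries lie in $\{0,\pm1\}$.*

To compare with Theorem 2, put $K=(\sum_i\lambda_i^{-2})^{1/2}$ and suppose that

$$m\le\frac d{200\log n},\qquad n^{\Omega(1)}\le\frac K{\sqrt d}\le\frac n{\sqrt{\log n}}.\qquad(4)$$

For large $n$, the largest admissible $N$ is $\Theta(K\sqrt{\log n/d})$. Theorem 3 then gives $\Omega(\sqrt{d\log n}\,K)$ bits, even for lists of size $\sqrt N$. For constant $\delta$, the bound (1) is $O(\sqrt{d\log n}\,K)$ words. It becomes a worst-case bound if we take $\delta=1/20$ and stop at twenty times the expected number of reads. The two bounds thus differ only by the word length.

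The product in Theorem 1 is also necessary for single queries. Suppose a sign-oblivious scheme answers a query by reading a fixed summary of $M_0$ bits and at most $M_1\le M_0$ further bits. It then answers $m=\lceil M_0/M_1\rceil$ queries with at most $3M_0$ bits. Whenever this batch satisfies (4), Theorem 3 gives $M_0M_1=\Omega(d\lambda^{-2}\log n)$.

## 5 Comparison of Bounds

Table 1 lists the leading cost per query for $m\le d$ and small $\lambda$. Logarithms and factors $d^\eta$ are omitted. The comparison is theoretical, and we report no experiments.

**Table 1:** Amortized cost per query.

| Method | General $m$ | $m=\sqrt d$ |
|---|---|---|
| Sampling-MIPS, assuming $\sigma_j^2=O(d\lambda)$ | $d/\lambda$ | $d/\lambda$ |
| Sampling with exact evaluation of heavy rows | $\sqrt d/\lambda$ | $d^{1/2}/\lambda$ |
| CountSketch with fast matrix multiplication | $(d/m)/\lambda$ | $d^{1/2}/\lambda$ |
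| Residual-MIPS | $\sqrt{d/m}/\lambda$ | $d^{1/4}/\lambda$ |
| Sign-oblivious lower bound, under (4) | $\sqrt{d/m}/\lambda$ | $d^{1/4}/\lambda$ |

For $m=d^\mu$ with $0<\mu<1$, Residual-MIPS is polynomially better than each of the first three methods. By Corollary 1(b), it attains the entry in the last column as soon as $1/\lambda\ge d^{5/4}$. These are worst-case bounds in $d$ and $\lambda$. On a particular query with small variances, plain counters can be cheaper.

## 6 Conclusion

A fixed sketch can correct the error of wedge sampling, and the accuracy is governed by the product of the sample size and the sketch width. Sharing the sketch gives the amortized rate $(1+\sqrt{d/m})/\lambda$ for arbitrary signed inputs.

The gain beyond $\sqrt d/\lambda$ requires a batch. The queries must be independent of the hash functions, and the time bounds rely on asymptotically fast matrix multiplication. Theorem 3 does not restrict indexes whose access pattern depends on the signs of the query.

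## 7 Supplementary Materials

### 7.1 Proofs

#### 7.1.1 Proof of Lemma 1

A sample equals $(j,t)$ with probability $|w_th_{jt}|/S$. By Poisson splitting, the numbers $N_{jt}$ of occurrences are independent Poisson variables with means $B|w_th_{jt}|/S$. Since

$$y_j=\frac SB\sum_t\operatorname{sgn}(w_th_{jt})N_{jt},$$

the $y_j$ are independent, $E[y_j]=\sum_tw_th_{jt}=c_j$, and $\operatorname{Var}(y_j)=(S/B)^2\cdot Ba_j/S=Sa_j/B$. □

#### 7.1.2 Proof of Lemma 2

Let $\mathbf e=\mathbf c-\mathbf y$. Since $(G\mathbf w)_u=\sum_{l:b(l)=u}\xi_lc_l$, equation (2) gives

$$z_j-c_j=\xi_j\sum_{l\ne j:\ b(l)=b(j)}\xi_le_l .$$

Call $l$ large if $|e_l|>\Delta$. The probability that some large $l\neq j$ shares the bucket of $j$ is at most $\#\{l\text{ large}\}/r$.

Now restrict the sum to the indices that are not large. The signs are pairwise independent and independent of $b$, so the second moment of this sum is at most $r^{-1}\sum_{l\text{ not large}}e_l^2$. By Markov's inequality, its absolute value exceeds $\Delta$ with probability at most $r^{-1}\sum_{l\text{ not large}}e_l^2/\Delta^2$. Adding the two probabilities proves the lemma. □

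#### 7.1.3 Proof of Theorem 1

If $r>n/R$, the output is exact. Otherwise, let $\Delta=\varepsilon S$ and

$$\Psi=\sum_l\min\{1,(c_l-y_l)^2/\Delta^2\}.$$

By Lemma 1, $\Psi$ is a sum of independent variables in $[0,1]$, and

$$E[\Psi]\le\frac{S^2}{B\Delta^2}=\frac1{B\varepsilon^2}\le\frac r{32}.$$

Since $e^x\le1+2x$ on $[0,1]$, we have $E[e^\Psi]\le e^{2E[\Psi]}\le e^{r/16}$. Therefore

$$P(\Psi>r/8)\le e^{-r/16}\le e^{-L}.$$

Condition on any $\mathbf y$ with $\Psi\le r/8$. The sketches are independent of $\mathbf y$ and of each other. By Lemma 2, each estimate $z_j$ misses $c_j$ by more than $\Delta$ with probability at most $1/8$. The median can miss only if at least half of the estimates do. By Hoeffding's inequality, this has probability at most $\exp(-2R(3/8)^2)\le e^{-L}$ for each $j$.

Next consider a row with $a_j\ge\varepsilon S$. Its number of hits in Step 3 is binomial with mean at least $\varepsilon B'$. By the Chernoff bound, it is left out of $\mathcal C$ with probability at most $e^{-\varepsilon B'/8}\le e^{-L}$.

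The total probability of these bad events is at most $(2n+1)e^{-L}\le\delta$. Outside them, $|\hat c_j-c_j|\le\varepsilon S$ for $j\in\mathcal C$, and $|\hat c_j-c_j|=|c_j|\le a_j<\varepsilon S$ for $j\notin\mathcal C$.

Finally, if $\varepsilon\le\lambda/3$ and $c_{j^*}=c_*>c_j$, then $\hat c_{j^*}-\hat c_j\ge\lambda S-2\varepsilon S>0$. □

#### 7.1.4 Proof of Theorem 2

The parameters of Algorithm 3 are deterministic and satisfy the hypotheses of Theorem 1, which gives the guarantee for each query. From the definition of $r_i$,

$$\min(\rho,k_i)/\tau\le r_i\le32L+2\min(\rho,k_i)/\tau .$$

Hence $B_i\le32\tau(k_i+k_i^2/\rho)$. Let $\mathcal R$ be the set of widths in use. They are distinct powers of two, so their sum is at most twice the largest. We obtain

$$\sum_iB_i\le32\tau\big(K_1+\sqrt{dL}\,K_2\big),\qquad\sum_{r\in\mathcal R}r\le64L+\frac{4\rho}\tau,\qquad\sum_ir_i\le32Lm+\frac{2K_1}\tau.\qquad(5)$$

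*Part (a).* The column sums and hash functions take $O(d+L)$ reads. The samples take $O(\sum_iB_i+LK_1)$ reads in expectation. Each matrix used in Step 2 of Algorithm 3 is read once. By (5) with $\tau=1$, these matrices contain at most

$$Rd\sum_{r\in\mathcal R}r=O\big(L^2d+\sqrt{dL}\,K_2\big)$$

words. Adding these terms proves (a).

*Part (b).* Choose $\zeta$ with $1/(4\kappa)<\zeta<2\gamma$. By (3), a matrix product with dimensions $s,s,\lceil s^\kappa\rceil$, in any order, costs $O(s^{1+\kappa+\zeta})$. By cutting into such blocks, a product with dimensions $s,u,p$, where $u\ge s$, costs

$$O\big(s^\zeta u\,(p+s^\kappa)\big).\qquad(6)$$

Let $m_r$ be the number of queries of width $r$. They require at most $R$ products with dimensions $r,d,m_r$. We apply (6) in three cases.

- If $m_r\le d$, take $(s,u,p)=(m_r,d,r)$.
- If $m_r>d$ and $r\ge d^\kappa$, take $(s,u,p)=(d,m_r,r)$.
- If $m_r>d$ and $r<d^\kappa$, take $(s,u,p)=(d,\max(r,d),m_r)$, padding with zeros if needed. Here $u\le d^\kappa$.

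We always have $s\le q$, and $q=d$ in the last two cases. Each product therefore costs

$$O\big(q^\zeta(rd+rm_r+m_rd+dq^{2\kappa-1})\big).$$

The last term exceeds $rd$ for only $O(\log 2q)$ widths, and $q^\zeta\log 2q=O(q^{2\gamma})$. Summing with (5), the products cost

$$\tilde O\Big(q^{2\gamma}\Big(\frac{\sqrt d\,K_2+K_1}\tau+md+dq^{2\kappa-1}\Big)\Big).$$

The remaining steps take expected time

$$O\Big(md+L\sum_i(B_i+r_i+k_i)\Big)=\tilde O\big(md+\tau(\sqrt d\,K_2+K_1)\big).$$

Setting $\tau=q^\gamma$ proves (b). □

#### 7.1.5 Proof of Corollary 1

Take $\varepsilon_i=\lambda/3$, so that $K_1=3m/\lambda$ and $K_2=3\sqrt m/\lambda$. By Theorem 2(b), the time per query is

$$\tilde O\Big(q^\gamma\big(1+\sqrt{d/m}\big)/\lambda+q^{2\gamma}d\big(1+q^{2\kappa-1}/m\big)\Big).$$

For (a), take $\kappa=1$ and $\gamma=1/8+\eta/2$.

For (c), take $\kappa=1/(2\eta)$ and $\gamma=\eta/2$. Then $dq^{2\kappa-1}/m\le d^{1/\eta}/m$, which is at most $\max(1,1/\lambda)$ by hypothesis.

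For (b), run Algorithm 3 with $\tau=1$. There is a single width $r=O(L+\sqrt{m/d}/\lambda)$. By (3) with $\kappa=1/2$, a product with dimensions $m^2,m^2,m$ costs $O(m^{4+\eta})$. Since $d\ge m^2$, cutting into such blocks computes each sketch product in time $O(m^\eta d(r+m^2))$. The remaining steps cost $\tilde O(md+\sqrt{dm}/\lambda)$. Dividing by $m$ gives the claim. □

#### 7.1.6 Proof of Theorem 3

We use the strong data processing inequality for the binary symmetric channel (Ahlswede and Gács, 1976). Hadar et al. (2019) apply inequalities of this kind to correlation estimation. Write $\mathsf H$ for entropy and $I$ for mutual information, both in nats.

Let $U\in\{\pm1\}^D$ have any distribution, and obtain $V$ by flipping each coordinate independently with probability $(1-\beta)/2$. Then

$$D\log2-\mathsf H(V)\le\beta^2\big(D\log2-\mathsf H(U)\big).\qquad(7)$$

Indeed, a sign with mean $x$ has entropy $\log 2-\phi(x)$, where $\phi(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$. Clearly $\phi(\beta x)\le\beta^2\phi(x)$. Apply this to $U_t$ conditioned on $U_{<t}$, use $\mathsf H(V_t\mid V_{<t})\ge\mathsf H(V_t\mid U_{<t})$, and sum over $t$.

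*The database.* Let $K^2=\sum_i\lambda_i^{-2}$ and $\bar d_i=d\lambda_i^{-2}/K^2$, so that $\sum_i\bar d_i=d$. Call $i$ active if $\bar d_i\ge d/(2m)$. The active values sum to at least $d/2$, and each is at least $100\log N$. For active $i$, put $d_i=\lfloor\bar d_i\rfloor$. Then

$$d_i\ge64\log N,\qquad d/4\le\sum_{i\text{ active}}d_i\le d .$$

Give the active queries disjoint blocks of $d_i$ coordinates. For $j\le N$, the part of row $j$ in block $i$ is an independent uniform vector $X_{ij}\in\{\pm1\}^{d_i}$. All other entries of $H$ are zero. Let $X$ be the collection of all $X_{ij}$.

*The bits read.* Consider the reference batch in which each active query is the indicator vector of its block and each inactive query is the all-ones vector. Suppose the scheme reads at most $M$ bits. Let $Z$ consist of its randomness and the bits it reads on this batch, padded to length $M$. The randomness is independent of $X$, and the $X_{ij}$ are independent. Hence

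$$\sum_{i,j}I(X_{ij};Z)\le I(X;Z)\le M\log2.\qquad(8)$$

*A planted query.* Fix an active $i$, and let $\beta=8\sqrt{\log N/d_i}\le1$. Choose $J$ uniformly from $\{1,\dots,N\}$, independently of $(X,Z)$. Obtain $V$ from $X_{iJ}$ by flipping each sign independently with probability $(1-\beta)/2$. In the reference batch, replace query $i$ by the vector that equals $V$ on block $i$ and zero elsewhere. No magnitude changes, so the scheme reads the same bits. Its $i$-th list is thus a function of $(Z,V)$.

For this query, $E[c_J]=8\sqrt{d_i\log N}$. For $j\le N$ with $j\ne J$, the value $c_j$ is a sum of $d_i$ independent uniform signs. Hoeffding's inequality gives

$$P\big(c_J\le6\sqrt{d_i\log N}\big)\le N^{-2},\qquad P\big(c_j\ge2\sqrt{d_i\log N}\big)\le N^{-2}.$$

Rows beyond $N$ have inner product zero, and $S=Nd_i$. So with probability at least $1-1/N$, row $J$ is the unique maximizer and the normalized gap is at least

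$$\frac4N\sqrt{\frac{\log N}{d_i}}\ \ge\ \frac{4K\sqrt{\log N}}{N\sqrt d}\,\lambda_i\ \ge\ \lambda_i .$$

The list therefore contains $J$ with probability $p\ge0.9(1-1/N)\ge0.8$.

*The information required.* Conditioning on whether the list contains $J$ gives Fano's inequality in the form

$$\mathsf H(J\mid Z,V)\le\log2+p\log C+(1-p)\log N .$$

Since $\mathsf H(J\mid Z)=\log N$ and $N/C\ge4$,

$$I(J;V\mid Z)\ge0.8\log(N/C)-\log2\ge0.3\log(N/C).$$

On the other hand, applying (7) conditionally on each value of $(Z,J)$ gives

$$I(J;V\mid Z)\le d_i\log2-\mathsf H(V\mid Z,J)\le\frac{\beta^2}N\sum_{j=1}^NI(X_{ij};Z).$$

Combining the two inequalities,

$$\sum_{j=1}^NI(X_{ij};Z)\ge\frac{0.3\,Nd_i}{64}\cdot\frac{\log(N/C)}{\log N}.$$

Sum over the active $i$ and apply (8). Since $0.3/(256\log2)>1/600$, the theorem follows. □

### 7.2 Extension to Sparse Maximum All-pairs Dot-product (MAD) Search

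#### 7.2.1 Proposed algorithm for sparse inputs

MAD asks for the pair $(i,j)$ that maximizes $\mathbf w_i^T\mathbf h_j$. Let $\Delta$ be the difference between the largest and the second largest distinct values of these inner products. Let $S_i$ be the value of $S$ for query $i$, and put $\Lambda=\Delta/\sum_iS_i$.

Let $\nu$ be the total number of nonzero entries in $H$ and in the queries. We assume that $H$ has no zero row or column, so $n,d\le\nu$. In this section, pre-processing counts toward the running time.

**Algorithm 4** Residual-MIPS for sparse inputs

1. Given $\varepsilon_1,\dots,\varepsilon_m\in(0,1]$, set $T=\nu+\sum_i1/\varepsilon_i$ and $\tau=T^{1/4}$.
2. Round each $1/\varepsilon_i$ up to a power of two $k$, and group the queries by $k$.
3. For each group, let $r$ be the least power of two that is at least $\max(16L,k/\tau)$, and let $B=32k^2/r$.
4. Run Algorithm 2 with parameters $(1/k,r,B)$. Keep the alias tables and sketches in sparse form, and perform Step 1 jointly for each group.

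#### 7.2.2 Mathematical analysis for sparse inputs

**Theorem 4.** *For every fixed $\eta>0$, Algorithm 4 can be implemented in expected time $\tilde O(T^{5/4+\eta})$, and it gives each query the guarantee of Theorem 1.*

*Proof.* Correctness follows from Theorem 1. The alias tables cost $O(\nu)$. Since $B\le32k\tau$ and the rounded values $k$ sum to at most $2T$, Steps 3–6 of Algorithm 2 cost $\tilde O(T\tau)$ in total.

There are $O(\log T)$ groups, and the group with value $k$ has $m_k\le2T/k$ queries. It requires at most $R$ products of an $r\times d$ matrix $G$ with the $d\times m_k$ matrix of its queries. If $r>n/R$, the matrices $G$ are blocks of rows of $H$. Each factor has at most $T$ nonzero entries and is built in $\tilde O(T)$ time. The output has $rm_k=\tilde O(T)$ entries.

If $\min(r,m_k)\le\max(32L,\tau)$, direct sparse multiplication takes at most $T\min(r,m_k)=\tilde O(T\tau)$ multiplications.

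Otherwise $r>\tau$, $m_k>\tau$ and $r\le2k/\tau$, so $rm_k\le4\tau^3$. Following Yuster and Zwick (2005), we split the columns of $G$. Those with at most $\tau$ nonzero entries are handled directly in time $O(T\tau)$. At most $T/\tau=\tau^3$ columns remain, and we treat them as a dense matrix.

Define $x\in[1,2]$ by $\tau^x=\min(r,\tau^2)$. Since $r<4\tau^2$, the dimensions of the dense product are at most

$$4\tau^x,\qquad\tau^3,\qquad4\tau^{3-x}.$$

By (3) with $\kappa=1/2$, we have $\omega(1,2,2)\le4$. Cutting the middle dimension into blocks gives $\omega(1,3,2)\le5$. Symmetry gives $\omega(2,3,1)\le5$, and convexity gives $\omega(x,3,3-x)\le5$ on $[1,2]$. Rounding $x$ to a fixed grid of spacing $\eta$ makes the constants uniform in $x$, so the dense product costs $O(\tau^{5+2\eta})$.

Since $T\tau=\tau^5=T^{5/4}$, summing over the sketches and groups proves the theorem. □

**Corollary 2.** *Given $\Lambda$, or a positive lower bound used in its place, MAD can be solved with probability at least $1-\delta$ in expected time*

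$$O\big((\nu+1/\Lambda)^{5/4+\eta}\operatorname{polylog}(mn/\delta)\big).$$

*Proof.* The values $S_i$ are computed in $O(\nu)$ time. Queries with $S_i=0$ have all inner products equal to zero. For the others, of which there are at most $\nu$, take $\varepsilon_i=\min\{1,\Delta/(3S_i)\}$. Then $T\le2\nu+3/\Lambda$.

Apply Theorem 4 with failure probability $\delta/m$ per query. With probability at least $1-\delta$, every inner product is estimated to within $\Delta/3$, so the largest estimate belongs to a maximizing pair. □

For comparison, Bringmann et al. (2026) prove a stronger $\ell_\infty/\ell_2$ guarantee, which solves this problem in time $\tilde O((\nu+1/\Lambda)^{1.346})$ through the algorithm of Abboud et al. (2024). Substituting (3) into that algorithm gives the exponent $4/3+\eta$. Corollary 2 lowers it to $5/4+\eta$ for MAD.
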